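\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diam}{diam}

\title{Expanding Before Squaring: Using Bilinearity to Bound\\ the Error of Gaussian Process Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the theorem of Gilbert and O'Neill \cite{GO} on Gaussian process embeddings into $\R^k$. The theorem bounds the uniform error in squared distances by $k^{-1/2}$ times a diameter and an entropy integral.

We write the increments of the process as weighted averages of Gaussian variables of bounded variance, taken from finite sets. Because the error is a quadratic form, it is then enough to bound one exponential moment for one pair of such variables. Neither Bernstein's inequality, Dudley's inequality, nor any Gaussian comparison theorem is invoked.

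The proof gives an explicit absolute constant. It also yields a tail bound and covers sketching by random signs.
\end{abstract}

\section{Introduction}

A low-dimensional picture of a dataset is useful to the extent that its distances can be trusted. When the picture is produced at random, correctness on average for each pair of points is only a first step, and one wants a guarantee for all pairs at once.

In this paper, we give a simpler proof of such a guarantee for the \emph{Gaussian process embedding}
\begin{equation}\label{eq:embedding}
    h^k(x)=\frac{1}{\sqrt{k}}(f_1(x),\ldots,f_k(x)),
\end{equation}
whose coordinates are independent copies of a mean-zero Gaussian process $f$ on a set $T$.

Adler, Krishnan, Taylor, and Weinberger \cite{AKTW} used \eqref{eq:embedding} to model random manifolds, and the intrinsic geometry of these manifolds was studied in \cite{KTA}. Gilbert and O'Neill \cite{GO} turned the construction into an algorithm. They choose a heat kernel as the covariance, so that the mean of $\|h^k(x)-h^k(y)\|^2$ is a squared diffusion distance in the sense of \cite{CL}. Their main result \cite[Theorem 2.5]{GO}, which is Theorem \ref{thm:main} below, bounds the largest deviation from this mean. They prove it by treating the deviation as a process on $T\times T$, estimating its increments with Bernstein's inequality, and applying a sub-exponential form of Dudley's inequality.

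The result belongs to the theory of random projections of infinite sets, where sharper estimates are available by deeper methods. These go back to Gordon \cite{Gordon} and include the work of Klartag and Mendelson \cite{KM}, Schechtman \cite{Schechtman}, Dirksen \cite{Dirksen}, and Liaw, Mehrabian, Plan, and Vershynin \cite{LMPV}. Our aim is a simpler proof, and we claim no improvement on their rates.

The closest predecessor of our argument is a standard proof that a sketch preserves norms on a linear subspace; see Woodruff \cite[Section 2.1]{Woodruff} and the references there. In that proof, a unit vector is written as a geometric series of vectors from a single net of the sphere, and its squared norm is expanded into a double sum of inner products. Bilinearity is used similarly to pass from a set to its convex hull, for instance in \cite{IR}. For a general set $T$, we use a different finite family for each term of the series. The cost of controlling a pair of terms is the sum of the logarithms of the sizes of their families. The double sum therefore collapses to a single sum, which is a Riemann sum for the entropy integral.

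The remaining ingredients are classical. Telescoping along dyadic nets is the starting point of the chaining method of Kolmogorov and Dudley \cite{Dudley}, and it was applied to random projections in \cite{IN,Clarkson}. Reading a chain as a convex combination of rescaled links is an idea of Talagrand \cite{Talagrand}. Bounding a maximum through a sum of exponentials is usually credited to Pisier \cite{Pisier}, and the power series estimate in Lemma \ref{lemma:pair} is of the kind that begins the proof of Bernstein's inequality. Each of these steps takes a line or two and is written out below.

Section \ref{sec:continuous} states and proves the theorem and then compares the proof with earlier ones. Section \ref{sec:discrete} treats finite datasets, including the symmetric Bernoulli sketches proposed in \cite{GO}.

\section{Continuous Theory of the Error}\label{sec:continuous}

\subsection{Gaussian Processes and a Bilinear Form}

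Let $f$ be a mean-zero Gaussian process on a compact set $T\subset\R^n$, with Lipschitz covariance function $C(x,y)=\E[f(x)f(y)]$. Its \emph{canonical metric} is the pseudometric
\begin{equation*}
    D_C(x,y)=\left(\E(f(x)-f(y))^2\right)^{1/2}.
\end{equation*}
Let $\mathcal{N}(T,D_C;\eps)$ be the least number of closed $D_C$-balls of radius $\eps$, centered in $T$, that cover $T$. (Using open balls could only increase this number.) We abbreviate
\begin{equation*}
    \Delta=\diam(T,D_C),\qquad I=\int_0^{\Delta}\log(\mathcal{N}(T,D_C;\eps)+1)\,d\eps.
\end{equation*}
Both are finite, since $D_C(x,y)^2\le 2\operatorname{Lip}(C)|x-y|$. As in \cite{GO}, we work with the version of $f$ that has continuous paths. Suprema over $T$ may thus be computed on a fixed countable dense subset. Compactness and the Lipschitz condition play no other role.

Let $\Omega$ be the probability space on which $f$ is defined. We realize the copies in \eqref{eq:embedding} as $f_l(x)=f(x)(\omega_l)$, where $\omega_1,\ldots,\omega_k$ are drawn independently from $\Omega$. For square-integrable random variables $u,v$ on $\Omega$, set
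\begin{equation*}
    Q(u,v)=\frac{1}{\sqrt{k}}\sum_{l=1}^k\big(u(\omega_l)v(\omega_l)-\E[uv]\big),\qquad Q(u)=Q(u,u).
\end{equation*}
The form $Q(u,v)$ is bilinear, and by definition
\begin{equation}\label{eq:error}
    \|h^k(x)-h^k(y)\|^2-D_C(x,y)^2=\frac{1}{\sqrt{k}}\,Q\big(f(x)-f(y)\big).
\end{equation}

\subsection{Quantitative Convergence}

\begin{theorem}[Gilbert and O'Neill, with an explicit constant]\label{thm:main}
For $f$ and $T$ as above and every $k\ge1$,
\begin{equation*}
    \E\sup_{x,y\in T}\left|\|h^k(x)-h^k(y)\|^2-D_C(x,y)^2\right|
    \le\frac{1200\diam(T,D_C)}{\sqrt{k}}\int_0^{\diam(T,D_C)}\log(\mathcal{N}(T,D_C;\eps)+1)\,d\eps.
\end{equation*}
\end{theorem}

We have not optimized the constant. The proof needs one estimate, which concerns a single pair of random variables.

\begin{lemma}\label{lemma:pair}
If $u$ and $v$ are mean-zero Gaussian variables on $\Omega$ with standard deviations at most $3/5$, then $\E e^{|Q(u,v)|}\le 6$.
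\end{lemma}

\begin{proof}
We have $\E e^{u^2}=(1-2\E u^2)^{-1/2}\le 5/\sqrt7<2$, and likewise for $v$. Hence
\begin{equation*}
    \E e^{|uv|}\le\E e^{(u^2+v^2)/2}\le\tfrac12\big(\E e^{u^2}+\E e^{v^2}\big)\le2.
\end{equation*}
For $|s|\le1$ and $z\in\R$, the exponential series gives $e^{sz}\le 1+sz+s^2(e^{|z|}-1)$. Therefore
\begin{equation*}
    \E e^{suv}\le 1+s\E[uv]+s^2\le e^{s\E[uv]+s^2}.
\end{equation*}
Taking $s=\pm1/\sqrt{k}$ and multiplying over the $k$ independent samples, we get $\E e^{\pm Q(u,v)}\le e$. Adding the two bounds gives $\E e^{|Q(u,v)|}\le 2e<6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both sides vanish if $\Delta=0$, and both are multiplied by $r^2$ when $f$ is replaced by $rf$. We may therefore assume $\Delta=1$.

For each $j\ge0$, fix a cover of $T$ by $N_j=\mathcal{N}(T,D_C;2^{-j})$ balls of radius $2^{-j}$. For $x\in T$, let $x_j$ be the center of one of these balls containing $x$. Since $N_0=1$, the point $x_0$ does not depend on $x$. For $j\ge1$, define
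\begin{equation*}
    u_j(x)=\frac{2^j}{5}\big(f(x_j)-f(x_{j-1})\big).
\end{equation*}
This Gaussian variable has standard deviation at most $3/5$, because $D_C(x_j,x_{j-1})\le3\cdot2^{-j}$. The family $U_j=\{u_j(x):x\in T\}$ has at most $N_jN_{j-1}\le N_j^2$ members. Put
\begin{equation*}
    M_{ij}=\max_{u\in U_i,\,v\in U_j}|Q(u,v)|,\qquad S=\sum_{i,j\ge1}2^{-i-j}M_{ij}.
\end{equation*}

We first bound the error by $S$. For $x,y\in T$ and $m\ge1$, telescoping gives
\begin{equation*}
    f(x_m)-f(y_m)=5\sum_{j=1}^m2^{-j}\big(u_j(x)-u_j(y)\big).
\end{equation*}
Insert this sum in both arguments of $Q$. Each pair $(i,j)$ produces four terms of absolute value at most $25\cdot2^{-i-j}M_{ij}$, so $|Q(f(x_m)-f(y_m))|\le100S$. Since $\sum_m\E(f(x_m)-f(x))^2\le\sum_m4^{-m}<\infty$, we have $f(x_m)\to f(x)$ in $L^2$ and almost surely, and likewise for $y$. Letting $m\to\infty$ for all $x,y$ in a countable dense subset, we obtain
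\begin{equation}\label{eq:pathwise}
    \sup_{x,y\in T}\big|Q\big(f(x)-f(y)\big)\big|\le100S\qquad\text{almost surely.}
\end{equation}

It remains to bound $\E S$. Write $H_j=\log(N_j+1)$. Replacing a maximum by a sum and using Lemma \ref{lemma:pair} and $3N^2\le(N+1)^3$, we find
\begin{equation}\label{eq:max}
    \E e^{M_{ij}}\le6N_i^2N_j^2\le e^{3H_i+3H_j}.
\end{equation}
Jensen's inequality now gives $\E M_{ij}\le3H_i+3H_j$. As $\sum_{i\ge1}2^{-i}=1$,
\begin{equation}\label{eq:sum}
    \E S\le\sum_{i,j\ge1}2^{-i-j}(3H_i+3H_j)=12\sum_{j\ge1}2^{-j-1}H_j\le12I.
\end{equation}
The last step holds because the integrand of $I$ is at least $H_j$ on $(2^{-j-1},2^{-j}]$. Combining \eqref{eq:error}, \eqref{eq:pathwise}, and \eqref{eq:sum} proves the theorem.
\end{proof}

The weights $2^{-i-j}$ sum to one, so the same inequalities also control the tail.

\begin{corollary}\label{cor:tail}
In the setting of Theorem \ref{thm:main}, for each $t\ge0$, with probability at least $1-e^{-t}$,
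\begin{equation*}
    \sup_{x,y\in T}\left|\|h^k(x)-h^k(y)\|^2-D_C(x,y)^2\right|\le\frac{1200\,\Delta I+100\,\Delta^2t}{\sqrt{k}}.
\end{equation*}
\end{corollary}

\begin{proof}
Again we may take $\Delta=1$. By the last inequality in \eqref{eq:sum}, convexity, and \eqref{eq:max},
\begin{equation*}
    \E e^{S-12I}\le\sum_{i,j\ge1}2^{-i-j}\,\E e^{M_{ij}-3H_i-3H_j}\le1.
\end{equation*}
Markov's inequality gives $P(S>12I+t)\le e^{-t}$. Now apply \eqref{eq:error} and \eqref{eq:pathwise}.
\end{proof}

\subsection{Comparison with Earlier Proofs}

In \cite{GO}, chaining is applied after squaring, to the error process on $T\times T$. One must then compare the errors at two arbitrary pairs $(x,y)$ and $(w,z)$. This is done with the Karhunen-Lo\`eve expansion, a factorization of a difference of squares, product and centering lemmas for Orlicz norms, Bernstein's inequality, and a case analysis converting Bernstein's tail bound into a norm bound. A proposition on covering numbers of product spaces and Dudley's inequality complete the argument. The Karhunen-Lo\`eve expansion is easily removed, but the increment estimate and the general chaining theorem are the substance of that proof.

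We apply the nets before squaring, to $f$ itself, whose increments are measured by $D_C$ by definition. No increment estimate for the error is needed, and hence no metric on $T\times T$. The rescaled variables $u_j(x)$ obey the same variance bound at every scale, so the single numerical inequality of Lemma \ref{lemma:pair} serves for every pair of scales. This removes the Orlicz norms and the two regimes of Bernstein's inequality.

Theorem \ref{thm:main} can also be deduced from the sharper results mentioned in the introduction. Let $J=\int_0^\Delta\sqrt{\log(\mathcal{N}(T,D_C;\eps)+1)}\,d\eps$. Then \cite[Theorem 5.5]{Dirksen}, together with the entropy bound for the $\gamma_2$ functional, bounds the expected error by a constant multiple of $\Delta J/\sqrt{k}+J^2/k$. This suffices, as $J\le I/\sqrt{\log2}$ and $J^2\le\Delta I$. The deduction is short, but the work lies in the quoted theorem, which is proved by generic chaining. Likewise, the method of \cite{Schechtman,LMPV} needs a sub-gaussian increment theorem followed by a chaining theorem, and that of \cite{Gordon} needs a Gaussian min-max comparison and concentration followed by Dudley's inequality. The proof above takes nothing of this kind as an input.

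\section{Discretization and Symmetric Bernoulli Sketches}\label{sec:discrete}

On a finite dataset, the embedding is a matrix product. Let $B$ be a real $N\times N$ matrix with rows $b_1,\ldots,b_N$, let $G$ be a random $N\times k$ matrix, and let $y_1,\ldots,y_N$ be the rows of $k^{-1/2}BG$. Give $T=\{1,\ldots,N\}$ the pseudometric $d(p,q)=\|b_p-b_q\|$, and define $\Delta$ and $I$ with $d$ in place of $D_C$. In Algorithms 4 and 5 of \cite{GO}, $B$ is a power of a normalized affinity matrix and $d$ is a diffusion distance.

\begin{theorem}\label{thm:discrete}
Suppose that the entries of $G$ are independent and are either all $N(0,1)$ or all uniform on $\{-1,1\}$. Then
\begin{equation*}
    \E\max_{1\le p,q\le N}\left|\|y_p-y_q\|^2-d(p,q)^2\right|\le\frac{1200\,\Delta I}{\sqrt{k}},
\end{equation*}
and the maximum satisfies the tail bound of Corollary \ref{cor:tail}.
\end{theorem}

The Gaussian case with $B=\sqrt{A}$ is \cite[Theorem 3.3]{GO}. For random signs, \cite[Proposition 4.1]{GO} shows that each squared distance has the correct mean. A uniform bound is available from \cite{Dirksen}, but here it needs only one more line, a standard linearization also used by Achlioptas \cite{Achlioptas}.

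\begin{proof}
Let $\xi$ be distributed as a column of $G$, and set $f(p)=\langle b_p,\xi\rangle$. This process has canonical metric $d$, and $y_p=h^k(p)$. The Gaussian case follows from Theorem \ref{thm:main} and Corollary \ref{cor:tail}.

For finite $T$, those proofs use the Gaussian distribution only in the first sentence of the proof of Lemma \ref{lemma:pair}. In the case of signs, it thus suffices to check that $\E e^{u^2}\le2$ whenever $u=\langle a,\xi\rangle$ and $\|a\|\le3/5$. Let $g\sim N(0,1)$ be independent of $\xi$. Since $\cosh z\le e^{z^2/2}$,
\begin{equation*}
    \E e^{u^2}=\E e^{\sqrt2\,gu}=\E\prod_{r=1}^N\cosh(\sqrt2\,ga_r)\le\E e^{\|a\|^2g^2}=(1-2\|a\|^2)^{-1/2}<2.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{Achlioptas} D. Achlioptas. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. \emph{J. Comput. System Sci.}, 66:671--687, 2003.

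\bibitem{AKTW} R. J. Adler, S. R. Krishnan, J. E. Taylor, and S. Weinberger. Convergence of the reach for a sequence of Gaussian-embedded manifolds. \emph{Probab. Theory Related Fields}, 171:1045--1091, 2018.

\bibitem{Clarkson} K. L. Clarkson. Tighter bounds for random projections of manifolds. In \emph{Proceedings of the 24th Annual Symposium on Computational Geometry}, pages 39--48, 2008.

\bibitem{CL} R. R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21:5--30, 2006.

\bibitem{Dirksen} S. Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.}, 20, no. 53, 2015.

\bibitem{Dudley} R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1:290--330, 1967.

\bibitem{GO} A. Gilbert and K. O'Neill. Sketching the heat kernel: Using Gaussian processes to embed data. arXiv:2403.07929, 2024.

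\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{IN} P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. \emph{ACM Trans. Algorithms}, 3(3), 2007.

\bibitem{IR} M. A. Iwen and M. P. Roach. On outer bi-Lipschitz extensions of linear Johnson-Lindenstrauss embeddings of low-dimensional submanifolds of $\R^N$. arXiv:2206.03376, 2022.

\bibitem{KM} B. Klartag and S. Mendelson. Empirical processes and random projections. \emph{J. Funct. Anal.}, 225:229--245, 2005.

\bibitem{KTA} S. R. Krishnan, J. E. Taylor, and R. J. Adler. The intrinsic geometry of some random manifolds. \emph{Electron. Commun. Probab.}, 22, 2017.

\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.

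\bibitem{Pisier} G. Pisier. Some applications of the metric entropy condition to harmonic analysis. In \emph{Banach Spaces, Harmonic Analysis, and Probability Theory}, Lecture Notes in Math. 995, pages 123--154. Springer, 1983.

\bibitem{Schechtman} G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 200:125--135, 2006.

\bibitem{Talagrand} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.}, 159:99--149, 1987.

\bibitem{Woodruff} D. P. Woodruff. Sketching as a tool for numerical linear algebra. \emph{Found. Trends Theor. Comput. Sci.}, 10(1--2):1--157, 2014.

\end{thebibliography}

\end{document}
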